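# The Critical Time Horizon for Entropy Contraction in Iterative Markovian Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) is the idealized algorithm behind bridge-matching solvers for the Schrödinger Bridge (SB) problem. Gentiloni Silveri, Conforti and Durmus showed that it contracts the Kullback–Leibler (KL) divergence to the solution when the time horizon $T$ is large. For weakly log-concave marginals, their horizon grows exponentially with the non-convexity. We determine the optimal horizon. For the Brownian reference and marginals with convexity $\alpha_\mu,\alpha_\nu$ at infinity, IMF contracts at a dimension-free rate whenever $T>T_c=1/(2\sqrt{\alpha_\mu\alpha_\nu})$, however non-convex the marginals are at finite distance. For every $T<T_c$, contraction fails for a pair of Gaussians in the plane, over any fixed number of iterations. We also improve the contraction factor from order $T^{-1}$ to order $T^{-2}$, and we cover non-quadratic Langevin references.

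## 1 Introduction

Many generative models are diffusions that carry one distribution $\mu$ to another distribution $\nu$. The Schrödinger Bridge is a canonical choice of such a diffusion: it performs the transport in a prescribed time $T$ while staying as close as possible, in KL divergence, to a reference process.

Two iterations are commonly used to compute it. Iterative Proportional Fitting corrects one marginal at a time [DTHD21]. Iterative Markovian Fitting [Pel23, SDCD23] keeps both marginals, and alternates between interpolating a coupling by reference bridges and making the result Markovian.

Gentiloni Silveri, Conforti and Durmus [GCD25] proved that IMF contracts the KL divergence for strongly and weakly log-concave marginals, provided that $T$ is large. Consider the Brownian reference and weakly log-concave marginals with convexity parameters $\alpha_\mu,\alpha_\nu$ and non-convexity parameter $L$. Their bound is a contraction only if
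$$T>\max\Big\{\frac1{\alpha_\mu},\ \frac1{\alpha_\nu},\ \frac{\exp(9L/(\alpha_\mu+\alpha_\nu))}{4(\alpha_\mu+\alpha_\nu)}\Big\}.$$
We replace this condition by
$$T>T_c=\frac1{2\sqrt{\alpha_\mu\alpha_\nu}},$$
which does not involve $L$ (Theorem 2 and Corollary 1). In particular, double-well marginals need no condition on $T$. We then show that $T_c$ cannot be lowered (Theorem 3). For strongly log-concave marginals we obtain the explicit factor $(2T_c/(T+T_c))^2$ (Theorem 1). The main technical result is a lower bound on the entropy removed by the Markovian projection (Theorem 4).

**Outline of the Paper.** Section 2 describes the problem and the algorithm. Section 3 states the results and compares them with earlier work. The appendices contain the proofs.

**Notation.** The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. The canonical process is $(X_t)_{t\in[0,T]}$. For a path law $\mathbb P$, we write $\mathbb P_t$, $\mathbb P_{s,t}$ and $\mathbb P_{[s,t]}$ for its marginals and restrictions. The marginals of a measure $\sigma$ on $\mathbb R^d\times\mathbb R^d$ are $\sigma_0$ and $\sigma_T$. For finite measures,
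$$\mathrm{KL}(\sigma|\zeta)=\int j(d\sigma/d\zeta)\,d\zeta,\qquad j(r)=r\log r-r+1\ge0,$$
with value $+\infty$ unless $\sigma\ll\zeta$. Conditional mutual information is denoted by $I(\cdot\,;\cdot\,|\,\cdot)$ and the quadratic Wasserstein distance by $\mathscr W_2$.

## 2 Schrödinger Bridge Problem and Iterative Markovian Fitting

**Schrödinger Bridge problem.** The reference $\mathrm R$ is the law on $[0,T]$ of
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\mu.\tag{1}$$
Starting from $e^{-U}$ instead, as in [GCD25], changes neither the bridges nor the solution.

**H1.** $U$ is $C^2$ with bounded Hessian. There is a symmetric matrix $\mathbf A\succeq0$ such that
$$\chi(x)=\tfrac14|\nabla U(x)|^2-\tfrac12\Delta U(x)-\tfrac14|\mathbf Ax|^2$$
is bounded. We set $\delta_U=\sup\chi-\inf\chi$ and let $\lambda$ be the smallest eigenvalue of $\mathbf A$.

For $\alpha>0$ and $\delta\ge0$, let $\mathcal C(\alpha,\delta)$ be the set of probability measures with density proportional to $e^{-V-W}$, where $V-\frac\alpha2|\cdot|^2$ is convex with values in $(-\infty,+\infty]$ and $W$ is measurable with $0\le W\le\delta$.

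**H2.** $\mu\in\mathcal C(\alpha_\mu,\delta_\mu)$ and $\nu\in\mathcal C(\alpha_\nu,\delta_\nu)$.

Under H1 and H2, $\mathrm{KL}(\cdot|\mathrm R)$ has a unique minimizer $\mathbb P^\star$ among path laws with $\mathbb P_0=\mu$ and $\mathbb P_T=\nu$ (Appendix A). We write $\pi^\star=\mathbb P^\star_{0,T}$.

**Diffusion Flow Matching.** Let $\pi\in\Pi(\mu,\nu)$ satisfy $\mathrm{KL}(\pi|\pi^\star)<\infty$. Its *stochastic interpolant* $\mathbb S$ is obtained by drawing $(X_0,X_T)\sim\pi$ and joining the endpoints with a bridge of $\mathrm R$. Let $a_t$ be the drift of $X$ under $\mathbb S$ in its own filtration. The *Markovian projection* $\mathbb M$ is the law of a weak solution of
$$dX_t=f_t(X_t)\,dt+\sqrt2\,dB_t,\qquad f_t(x)=\mathbb E_{\mathbb S}[a_t|X_t=x],\tag{2}$$
such that $\mathbb M_t=\mathbb S_t$ for all $t\in[0,T]$. Such a solution exists (Lemma 1), and our results hold for any choice of it. By the tower property, $a_t$ may be replaced in (2) by the drift of the bridge to $X_T$ when that drift is integrable. This gives the formula used in [GCD25].

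**Iterative Markovian Fitting.** IMF repeats this construction.

> **Algorithm 1.** Input: $\pi^{(0)}\in\Pi(\mu,\nu)$. For $n=0,1,\dots$:
>
> **Step 1.** Form the stochastic interpolant of $\pi^{(n)}$.
>
> **Step 2.** Take its Markovian projection $\mathbb M$ and set $\pi^{(n+1)}=\mathbb M_{0,T}$.

## 3 Main Results

We say that *IMF contracts at rate $\rho$* if
$$\mathrm{KL}(\pi^{(n)}|\pi^\star)\le\rho^n\,\mathrm{KL}(\pi^{(0)}|\pi^\star)\tag{3}$$
for every $n$ and every $\pi^{(0)}\in\Pi(\mu,\nu)$ with $\mathrm{KL}(\pi^{(0)}|\pi^\star)<\infty$. Both main theorems of [GCD25] have this form. Set
$$\beta_t=\frac{\lambda}{2\sinh(\lambda t)},\qquad b=\frac{\beta_T}{\sqrt{\alpha_\mu\alpha_\nu}},\qquad\eta=\frac{2b}{1+b}.\tag{4}$$
All hyperbolic expressions are extended by continuity to vanishing eigenvalues. Thus, if $\lambda=0$, then $\beta_t=1/(2t)$ and $b=T_c/T$.

**Remark 1.** H1 holds with $\delta_U=0$ for $U\equiv0$ and for $U(x)=\frac12\langle x,\mathbf Ax\rangle$. These are the references for which [GCD25] verifies its abstract hypotheses on the transition densities. H1 also holds, with $\mathbf A=0$, for every $U$ with bounded first and second derivatives, a case left open there. We do not claim that those abstract hypotheses imply H1.

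### 3.1 Strongly Log-Concave Setting

**Theorem 1.** *Let $U(x)=\frac12\langle x,\mathbf Ax\rangle$ with $\mathbf A\succeq0$, and assume H2 with $\delta_\mu=\delta_\nu=0$. If $b<1$, then IMF contracts at rate $\eta<1$. If moreover $\mathbf A=\lambda\,\mathrm{Id}$, it contracts at rate $\eta^2$. In particular, for $U\equiv0$ and $T>T_c$,*
$$\mathrm{KL}(\pi^{(n)}|\pi^\star)\le\Big(\frac{2T_c}{T+T_c}\Big)^{2n}\mathrm{KL}(\pi^{(0)}|\pi^\star).$$

**Remark 2.** For $U\equiv0$, [GCD25, Theorem 1] requires $T\alpha_\mu>1$ and $T\alpha_\nu>1$, which forces $T>2T_c$. Its factor is at least $(T\alpha_\mu+T\alpha_\nu-3/2)^{-1}$. On that whole range ours is smaller, since
$$\eta^2<(T^2\alpha_\mu\alpha_\nu)^{-1}\le(T\alpha_\mu+T\alpha_\nu-1)^{-1}.$$
If $\lambda>0$, our factor is exponentially small in $T$.

### 3.2 Weakly Log-Concave Setting

Put $\delta=\delta_\mu+\delta_\nu+3T\delta_U$, $\Gamma_\mu=(1+\sqrt{2\delta_\mu})^2$ and $\Gamma_\nu=(1+\sqrt{2\delta_\nu})^2$.

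**Theorem 2.** *Assume H1 and H2.*

*(i) If $b<1$, then IMF contracts at a rate $\rho<1$ that depends only on $b$ and $\delta$.*

*(ii) If $U(x)=\frac\lambda2|x|^2$, then (3) holds with $\rho=6\,\Gamma_\mu\Gamma_\nu^3\,b^2$.*

The theorem applies to weakly log-concave marginals in the following sense.

**H3.** For $\zeta\in\{\mu,\nu\}$, we have $\zeta=e^{-F_\zeta}dx$ with $F_\zeta\in C^1$, and there are $\alpha_\zeta>0$ and $L_\zeta\ge0$ such that, for all $x,y$,
$$\langle\nabla F_\zeta(x)-\nabla F_\zeta(y),x-y\rangle\ge\alpha_\zeta|x-y|^2-2\sqrt{L_\zeta}\,|x-y|.\tag{5}$$

In [GCD25], the last term carries the extra factor $\tanh(\sqrt{L_\zeta}|x-y|/2)\le1$. Their assumption therefore implies H3 with the same parameters.

**Corollary 1.** *Assume H1 and H3. If $b<1$, then IMF contracts at a rate $\rho<1$ that depends only on $b$, $L_\mu/\alpha_\mu$, $L_\nu/\alpha_\nu$ and $T\delta_U$. For $U\equiv0$, (3) also holds with*
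$$\rho=C_0\,\frac{(1+L_\mu/\alpha_\mu)(1+L_\nu/\alpha_\nu)^3}{\alpha_\mu\alpha_\nu T^2},$$
*where $C_0$ is a universal constant.*

**Remark 3.** Let $\mu$ and $\nu$ be finite Gaussian mixtures with component covariances $\sigma_\mu^2\,\mathrm{Id}$ and $\sigma_\nu^2\,\mathrm{Id}$. Then H3 holds with $\alpha_\zeta=\sigma_\zeta^{-2}$. For $U\equiv0$, IMF contracts as soon as $T>\sigma_\mu\sigma_\nu/2$, wherever the modes lie.

**Remark 4.** The double-well law $\propto\exp(-|x|^4+M|x|^2)$, $M\ge0$, belongs to $\mathcal C(\alpha,r^2)$ for *every* $\alpha>0$, where $r=M/2+\alpha/4$. Indeed, up to a constant, its potential equals
$$\tfrac\alpha2|x|^2+(|x|^2-r)_+^2+(r-|x|^2)_+^2.$$
Hence, if one marginal is a double well and the other is weakly log-concave, IMF contracts for every $T>0$.

### 3.3 Optimality of the Time Horizon

**Theorem 3.** *Let $U(x)=\frac\lambda2|x|^2$ with $\lambda\ge0$, and let $T,\alpha_\mu,\alpha_\nu$ satisfy $b>1$. There are nondegenerate Gaussian laws $\mu\in\mathcal C(\alpha_\mu,0)$ and $\nu\in\mathcal C(\alpha_\nu,0)$ on $\mathbb R^2$ such that, for every $n\ge1$,*
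$$\sup_{\pi^{(0)}}\frac{\mathrm{KL}(\pi^{(n)}|\pi^\star)}{\mathrm{KL}(\pi^{(0)}|\pi^\star)}=1.$$
*The supremum is over couplings with $0<\mathrm{KL}(\pi^{(0)}|\pi^\star)<\infty$.*

**Remark 5.** Below the critical horizon, Theorem 3 excludes every bound $\mathrm{KL}(\pi^{(n)}|\pi^\star)\le\varepsilon_n\mathrm{KL}(\pi^{(0)}|\pi^\star)$ with $\varepsilon_n\to0$ independent of $\pi^{(0)}$. A large-horizon assumption in [GCD25] is therefore unavoidable. The obstruction is a small mass sent from a tail of $\mu$ to a tail of $\nu$ along a route that almost no other path uses. The Markovian projection has nothing to mix it with.

### 3.4 Related Literature and Our Contribution

IMF was introduced, with qualitative convergence results, in [Pel23, SDCD23]. A discrete-time version appears in [GSKBK24]. Sokolov and Korotin [SK25] give an exponential rate on finite state spaces. Kholkin et al. [K+26] study a bidirectional variant. They prove exponential convergence for Gaussian iterates, in dimension one or at large noise, and weak convergence for bounded supports.

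The closest work is [GCD25]. It bounds the entropy that survives the Markovian projection by applying transport inequalities to conditional laws of the bridge. We use that idea for the explicit rates. Those inequalities deteriorate with the non-convexity, so Theorem 2(i) needs a different argument. We bound from below the entropy that is removed, through the conditional mutual information $I(X_0;X_T|X_t)$.

Several ingredients come from elsewhere. Comparing entropies under bounded reweighting is the idea of Holley and Stroock [HS87]. Lemma 2 is a variant of the conversion of Lipschitz perturbations into bounded ones, found in [BGMZ18] and, without dimension dependence, in [DLSS26]. Lemma 3 is the entropic stability argument of Chen and Eldan [CE22]; see also [KO24]. The auxiliary process in Lemma 5 follows the shifted Girsanov method of [ATW06, AC23]. To our knowledge, the critical horizon for continuous-time IMF, its independence of the non-convexity, and the rates above are new.

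## 4 Conclusion

For the Brownian reference, $T_c$ is the threshold for uniform KL contraction of IMF over both strongly and weakly log-concave marginals. Non-convexity at finite distance enters our bounds only through the rate.

Three questions remain. We do not decide the case $T=T_c$. The rate in Theorem 2(i) is dimension-free, but we have not optimized it. Finally, Theorem 3 concerns bounds that are uniform in the initial coupling, and it does not determine the speed of convergence from a fixed initialization when $T<T_c$.

## References

- [AC23] J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.
- [ATW06] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
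- [BGMZ18] J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 2018.
- [BKS20] O. Butkovsky, A. Kulik, M. Scheutzow. Generalized couplings and ergodic rates for SPDEs and other Markov models. *Ann. Appl. Probab.*, 2020.
- [BS13] G. Brunick, S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.*, 2013.
- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
- [DLSS26] E. Davies, H. Lee, J. S. Sandhu, J. Shi. Weak Poincaré inequalities via approximate stochastic localization. arXiv:2607.08160.
- [DTHD21] V. De Bortoli, J. Thornton, J. Heng, A. Doucet. Diffusion Schrödinger bridge with applications to score-based generative modeling. NeurIPS 2021.
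- [GCD25] M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for Iterative Markovian Fitting. NeurIPS 2025, arXiv:2510.20871.
- [GSKBK24] N. Gushchin, D. Selikhanovych, S. Kholkin, E. Burnaev, A. Korotin. Adversarial Schrödinger bridge matching. NeurIPS 2024.
- [HS87] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
- [K+26] S. Kholkin et al. Diffusion & adversarial Schrödinger bridges via Iterative Proportional Markovian Fitting. ICLR 2026.
- [KO24] B. Klartag, O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427.
- [Léo12] C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.
- [Nut22] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2022.
- [Pel23] S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.
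- [SDCD23] Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger bridge matching. NeurIPS 2023.
- [SK25] K. Sokolov, A. Korotin. Exponential convergence rate for Iterative Markovian Fitting. arXiv:2508.02770.

## A Technical Conditions

We use four standard results.

**(F1)** [BKS20, Theorem A.2; Léo12] Let $\mathbb P'$ be the law of a solution of $dX_t=a_t(X_t)dt+\varsigma\,dB_t$ on a compact time interval, where $a$ is continuous and uniformly Lipschitz in space. If $\mathbb P$ is the law of a process satisfying this equation with an additional progressively measurable drift $u$, then
$$\mathrm{KL}(\mathbb P|\mathbb P')\le\mathrm{KL}(\mathbb P_0|\mathbb P'_0)+\frac1{2\varsigma^2}\mathbb E\int|u_t|^2dt.$$
Conversely, if $\mathrm{KL}(\mathbb P|\mathbb P')<\infty$, the canonical process has such a representation in its own filtration, with equality.

**(F2)** [BS13, Corollary 3.7] If $dX_t=a_tdt+\sqrt2\,dB_t$ and $\mathbb E\int_0^T|a_t|dt<\infty$, then the equation with drift $\mathbb E[a_t|X_t=\cdot]$ has a weak solution with the same one-time marginals as $X$.

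**(F3)** [Nut22, Theorem 4.2] For $0\le c\in L^1(\mu\otimes\nu)$, there is a unique coupling of the form $e^{-c(x,y)-\varphi(x)-\psi(y)}\mu\otimes\nu$. Moreover, $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$.

**(F4)** (Brascamp–Lieb and Talagrand inequalities; see [BGL14].) If $\zeta\in\mathcal C(\alpha,0)$, then $\mathrm{Cov}(\zeta)\preceq\alpha^{-1}\mathrm{Id}$ and $\mathscr W_2^2(\xi,\zeta)\le2\alpha^{-1}\mathrm{KL}(\xi|\zeta)$ for every probability measure $\xi$.

Put $\mathbf C_t=\mathbf A/(2\sinh(t\mathbf A))$, so that $\|\mathbf C_t\|=\beta_t$. By Mehler's formula, the semigroup generated by $\Delta-\frac14|\mathbf Ax|^2-\inf\chi$ has kernel
$$g_t(x,y)\propto\exp\Big(\langle x,\mathbf C_ty\rangle-\tfrac14\langle x,\mathbf A\coth(t\mathbf A)x\rangle-\tfrac14\langle y,\mathbf A\coth(t\mathbf A)y\rangle\Big).$$
By the Girsanov, Itô and Feynman–Kac formulas, the transition density of (1) is
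$$p_t(x,y)=e^{(U(x)-U(y))/2}g_t(x,y)k_t(x,y),\qquad e^{-t\delta_U}\le k_t\le1.\tag{6}$$

Apply (F3) to $c(x,y)=\frac{\beta_T}2(|x|^2+|y|^2)-\langle x,\mathbf C_Ty\rangle-\log k_T(x,y)$. After absorbing the squares into the potentials, we obtain a coupling
$$\pi^\star=k_T(x,y)\,e^{\langle x,\mathbf C_Ty\rangle-\varphi(x)-\psi(y)}\,\mu\otimes\nu.\tag{7}$$
Let $\mathbb P^\star$ be its stochastic interpolant. The marginals have bounded densities and finite second moments. Hence $\log(d\mathbb P^\star/d\mathrm R)$ is the sum of a $\mu$-integrable function of $X_0$ and a $\nu$-integrable function of $X_T$. For every $\mathbb P$ with $\mathbb P_0=\mu$ and $\mathbb P_T=\nu$, it follows that
$$\mathrm{KL}(\mathbb P|\mathrm R)=\mathrm{KL}(\mathbb P|\mathbb P^\star)+\mathrm{KL}(\mathbb P^\star|\mathrm R),\tag{8}$$
and the last term is finite. Thus $\mathbb P^\star$ is the Schrödinger Bridge.

**Lemma 1.** *Assume H1 and H2. If $\pi\in\Pi(\mu,\nu)$ and $\mathrm{KL}(\pi|\pi^\star)<\infty$, then $\mathbb M$ exists and, for every $t\in(0,T)$,*
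$$\mathrm{KL}(\mathbb M_{0,T}|\pi^\star)\le\mathrm{KL}(\mathbb M|\mathbb P^\star)\le\mathrm{KL}(\pi|\pi^\star)-I_{\mathbb S}(X_0;X_T|X_t).$$

*Proof.* Since $\mathbb S$ and $\mathbb P^\star$ have the same bridges, $\mathrm{KL}(\mathbb S|\mathbb P^\star)=\mathrm{KL}(\pi|\pi^\star)$. By (8) and (F1), $\mathbb S$ has drift $-\nabla U(X_s)+u_s$ with $\mathbb E\int|u_s|^2ds<\infty$. Gronwall's lemma gives $\sup_s\mathbb E|X_s|^2<\infty$, so (F2) provides $\mathbb M$.

Let $\mathrm R^t$ be the reference on $[t,T]$ restarted from $\mathbb S_t$. In the filtration generated on $[t,T]$, the additional drift of $\mathbb S$ is $\mathbb E[u_s|X_{[t,s]}]$. Jensen's inequality and (F1) give
$$\mathrm{KL}(\mathbb M|\mathrm R)\le\frac14\int_0^T\mathbb E_{\mathbb S}\big|\mathbb E_{\mathbb S}[u_s|X_s]\big|^2ds\le\mathrm{KL}(\mathbb S_{[0,t]}|\mathrm R_{[0,t]})+\mathrm{KL}(\mathbb S_{[t,T]}|\mathrm R^t).$$
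Since $\mathrm R$ is Markov, the chain rule shows that the right side equals $\mathrm{KL}(\mathbb S|\mathrm R)-I_{\mathbb S}(X_{[0,t]};X_{[t,T]}|X_t)$. Conclude by (8) and data processing. ∎

## B Proof of the Main Results

### B.1 Preliminaries on Functional Inequalities

**Lemma 2.** *If $\zeta=e^{-F}dx$ satisfies (5) with parameters $\alpha$ and $L$, then $\zeta\in\mathcal C(\alpha-\varepsilon,2L/\varepsilon)$ for every $\varepsilon\in(0,\alpha)$.*

*Proof.* Let $G=F-\frac{\alpha-\varepsilon}2|\cdot|^2$. Integrating (5) along a segment gives
$$G(y)-G(x)-\langle\nabla G(x),y-x\rangle\ge\tfrac\varepsilon2|y-x|^2-2\sqrt L\,|y-x|\ge-2L/\varepsilon.$$
The convex function $y\mapsto\sup_x\{G(x)+\langle\nabla G(x),y-x\rangle\}-2L/\varepsilon$ therefore lies between $G-2L/\varepsilon$ and $G$. ∎

**Lemma 3.** *Let $\zeta\in\mathcal C(\alpha,\delta')$, $\Gamma=(1+\sqrt{2\delta'})^2$, and let $\xi$ be a probability measure with $H=\mathrm{KL}(\xi|\zeta)<\infty$.*

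*(i) We have $\mathrm{Cov}(\zeta)\preceq(\Gamma/\alpha)\mathrm{Id}$ and $|\int x\,d(\xi-\zeta)|^2\le2\Gamma H/\alpha$.*

*(ii) Let $\mathcal K$ be the channel $x\mapsto\mathbf Gx+N$, with $N$ standard Gaussian and $\|\mathbf G\|^2\le p$. Then*
$$\mathrm{KL}(\xi\mathcal K|\zeta\mathcal K)\le\big(1-(1+p/\alpha)^{-\Gamma}\big)H.$$

*Proof.* (i) Write $\zeta\propto e^{-V-W}$ and let $\zeta^0\propto e^{-V}$. Then $\mathrm{KL}(\zeta|\zeta^0)\le\delta'$, so (F4) gives $\mathscr W_2(\zeta,\zeta^0)\le\sqrt{2\delta'/\alpha}$. The standard deviation of a unit linear form is 1-Lipschitz for $\mathscr W_2$. This proves the covariance bound.

The class $\mathcal C(\alpha,\delta')$ is stable under linear exponential tilts. Hence the log-Laplace transform of $\zeta$ has Hessian at most $\Gamma/\alpha$ everywhere. The bound on the means follows from the Donsker–Varadhan inequality.

(ii) By data processing we may take $\mathbf G=\sqrt p\,\mathrm{Id}$. Let $\theta_q=qX+B_q$, and let $k(q)$ be the divergence between the laws of $\theta_q$ when $X\sim\xi$ and when $X\sim\zeta$. The function $k$ is nondecreasing and $k(0)=0$.

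In its own filtration, $\theta$ has drift $\mathbb E[X|\theta_q]$. Under $\zeta$, the posterior of $X$ lies in $\mathcal C(\alpha+q,\delta')$, so this drift is Lipschitz. By the chain rule, the mean divergence between the two posteriors is $H-k(q)$. Thus (F1) and (i) give
$$0\le k(q')-k(q)\le\int_q^{q'}\frac{\Gamma}{\alpha+r}\,(H-k(r))\,dr,\qquad q\le q'.$$
So $k$ is Lipschitz and $(\alpha+q)^\Gamma(H-k(q))$ is nondecreasing. Evaluate at $q=p$. ∎

We will use the elementary inequalities
$$(\sqrt r-1)^2\le j(r)\le(r-1)^2,\qquad\tau r\le j(r)+e^\tau\qquad(r,\tau\ge0).\tag{9}$$

For a finite measure $\Sigma$ on triples $(x,z,y)$, let $\mathcal I(\Sigma)$ be its mass times $I(X;Y|Z)$ under its normalization. By the chain rule,
$$\mathcal I(\Sigma)=\min_{\mathsf N}\mathrm{KL}(\Sigma|\mathsf N),$$
where $\mathsf N$ ranges over finite measures under which $X$ and $Y$ are conditionally independent given $Z$. The minimizer is $\Sigma_Z(dz)\Sigma(dx|z)\Sigma(dy|z)$.

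This class is stable under multiplication by bounded weights $w(x,z,y)=f(x,z)g(z,y)$ with $f,g\ge0$. Since $j\ge0$, we have $\mathrm{KL}(w\Sigma|w\mathsf N)\le\|w\|_\infty\mathrm{KL}(\Sigma|\mathsf N)$. For such weights, therefore,
$$\mathcal I(w\Sigma)\le\|w\|_\infty\,\mathcal I(\Sigma).\tag{10}$$

### B.2 Contractivity Properties of the Markovian Projection

Throughout this subsection we assume H1, H2 and $b<1$. The letter $C$ denotes finite positive constants that depend only on $b$ and $\delta$.

**A Gaussian bridge.** For $t\in(0,T)$, consider the kernel
$$G(x,y;dz)=\frac{g_t(x,z)g_{T-t}(z,y)}{g_T(x,y)}\,dz.$$
It is Gaussian, with precision $\mathbf S=\frac12\mathbf A\big(\coth(t\mathbf A)+\coth((T-t)\mathbf A)\big)$ and mean $\mathbf S^{-1}(\mathbf C_tx+\mathbf C_{T-t}y)$. After multiplication of $z$ by $\mathbf S^{1/2}$, it becomes the channel
$$Z=\mathbf G_0X+\mathbf G_TY+N,\qquad\mathbf G_0^2=2\int_t^T\mathbf C_s^2\,ds,\qquad\mathbf G_T^2=2\int_{T-t}^T\mathbf C_s^2\,ds.$$
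Both norms are attained at the eigenvalue $\lambda$, which gives
$$\|\mathbf G_0\|^2=\beta_T\frac{\sinh(\lambda(T-t))}{\sinh(\lambda t)},\qquad\|\mathbf G_0\|\,\|\mathbf G_T\|=\beta_T.$$
From now on we fix the time $t$ for which
$$\|\mathbf G_0\|^2=b\alpha_\mu,\qquad\|\mathbf G_T\|^2=b\alpha_\nu.\tag{11}$$

**A convex comparison measure.** With $\varphi,\psi$ as in (7), define the convex functions
$$\bar\varphi(x)=\log\int e^{\langle x,\mathbf C_Ty\rangle-\psi(y)}\nu(dy),\qquad\bar\psi(y)=\log\int e^{\langle x,\mathbf C_Ty\rangle-\varphi(x)}\mu(dx).$$
The marginal constraints and (6) give $0\le\bar\varphi-\varphi\le T\delta_U$ and $0\le\bar\psi-\psi\le T\delta_U$ almost surely. Let $V_\mu,V_\nu$ be the strongly convex potentials from H2, and let $Q$ be the probability measure
$$Q\propto\exp\big(\langle x,\mathbf C_Ty\rangle-(V_\mu+\bar\varphi)(x)-(V_\nu+\bar\psi)(y)\big)\,dx\,dy.$$
Then
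$$Q=w\pi^\star,\qquad w(x,y)=\frac{w_0(x)w_T(y)}{k_T(x,y)},\qquad e^{-\delta}\le w\le e^{\delta}.\tag{12}$$
The bounds hold because $\log w$ has oscillation at most $\delta$ and $\int w\,d\pi^\star=1$. For a finite measure $\sigma$ on $\mathbb R^{2d}$, put
$$\mathcal D(\sigma)=\mathcal I(\sigma\otimes G),\qquad h(\sigma)=\mathrm{KL}(\sigma_0|Q_0)+\mathrm{KL}(\sigma_T|Q_T).$$

**Lemma 4.** *Let $\sigma$ be a finite measure with $\mathrm{KL}(\sigma|Q)<\infty$, and let $\mathsf E,\mathsf F\subset\mathbb R^d$ be Borel sets.*

*(i) $(1-\eta)\,\mathrm{KL}(\sigma|Q)\le\mathcal D(\sigma)+h(\sigma)$.*

*(ii) $Q(\mathsf E\times\mathsf F)\le(Q_0(\mathsf E)Q_T(\mathsf F))^{1/(1+\eta)}$.*

*(iii) For bounded $u,v$, we have $(1-\eta)(\mathrm{Var}_{Q_0}u+\mathrm{Var}_{Q_T}v)\le\int(u(x)-v(y))^2dQ$.*

*(iv) There is $\gamma\ge2$, depending only on $b$, with the following property. If $\sigma_i\le e^{2\delta}Q_i$ for $i\in\{0,T\}$, and $0\le m\le\min\{1,\sigma_0(\mathsf E),\sigma_T(\mathsf F)\}$, then*
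$$m^\gamma\le C\big(\sigma(\mathsf E\times\mathsf F)+\mathcal D(\sigma)\big).$$

*Proof.* First let $\sigma$ be a probability measure, and put $H=\mathrm{KL}(\sigma|Q)$. Let $H_{XZ},H_{ZY},H_Z$ be the divergences between the indicated marginals of $\sigma\otimes G$ and $Q\otimes G$. The factor $e^{\langle x,\mathbf C_Ty\rangle}$ cancels in $Q\otimes G$, so $X$ and $Y$ are conditionally independent given $Z$ under that law. The chain rule gives
$$\mathcal D(\sigma)=H-H_{XZ}-H_{ZY}+H_Z.\tag{13}$$

(i) Since $Q(dy|x)\in\mathcal C(\alpha_\nu,0)$, Lemma 3(ii) and (11) give $H_{XZ}\le\mathrm{KL}(\sigma_0|Q_0)+\frac b{1+b}H$. The symmetric bound holds for $H_{ZY}$. Insert both in (13).

If $\sigma$ has mass $z>0$, apply this to $\sigma/z$. Then use $\mathrm{KL}(\sigma|Q)=z\,\mathrm{KL}(\sigma/z\,|Q)+j(z)$ and the same identity for the marginals.

(ii) Equip $\mathbb R^{2d}$ with the norm $|(x,y)|_\alpha^2=\alpha_\mu|x|^2+\alpha_\nu|y|^2$. Then
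$$2|\langle x,\mathbf C_Ty\rangle|\le b\,|(x,y)|_\alpha^2,\qquad|\mathbf G_0x+\mathbf G_Ty|^2\le2b\,|(x,y)|_\alpha^2.$$
For this norm $Q\in\mathcal C(1-b,0)$, and Lemma 3(ii) gives $H_Z\le\eta H$. By (13),
$$h(\sigma)\le H_{XZ}+H_{ZY}\le(1+\eta)H.$$
Take $\sigma=Q(\cdot|\mathsf E\times\mathsf F)$. Then $H=-\log Q(\mathsf E\times\mathsf F)$ and $h(\sigma)\ge-\log(Q_0(\mathsf E)Q_T(\mathsf F))$, which proves (ii).

(iii) Apply $H_Z\le\eta H$ to $(1+\varepsilon F)Q$, with $F$ bounded and centered, and let $\varepsilon\to0$. This gives $\mathrm{Var}\,\mathbb E[F|Z]\le\eta\,\mathrm{Var}\,F$ under $Q\otimes G$. By conditional independence,
$$2\,\mathrm{Cov}(u(X),v(Y))=2\,\mathrm{Cov}(\mathbb E[u(X)|Z],\mathbb E[v(Y)|Z])\le\eta\,(\mathrm{Var}_{Q_0}u+\mathrm{Var}_{Q_T}v).$$
Expanding $\mathrm{Var}(u(X)-v(Y))$ proves (iii).

(iv) We may assume $m>0$ and $\mathcal D(\sigma)\le m$. Let $\sigma^1$ and $\sigma^2$ be the normalized restrictions of $\sigma$ to $\{x\in\mathsf E\}$ and $\{y\in\mathsf F\}$. By (10), $\mathcal D(\sigma^i)\le1$. Their marginal densities with respect to $Q_0,Q_T$ are at most $e^{2\delta}/m$. So (i) gives
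$$\mathrm{KL}(\sigma^i|Q)\le\Lambda:=C+\frac2{1-\eta}\log\frac1m.$$

Let $\zeta^1,\zeta^2,\zeta$ be the laws of $Z$ obtained from $\sigma^1$, $\sigma^2$ and the normalization of $\sigma$. Convexity of KL and (F4), in the norm $|\cdot|_\alpha$, yield
$$\mathrm{KL}(\zeta^1|\zeta^2)\le b\,\mathscr W_2^2(\sigma^1,\sigma^2)\le\frac{8\Lambda}{1-b}.$$
Let $\mathsf N$ be the minimizer defining $\mathcal D(\sigma)$. By Jensen's inequality,
$$\mathsf N(x\in\mathsf E,\,y\in\mathsf F)=\frac{\sigma_0(\mathsf E)\sigma_T(\mathsf F)}{\sigma(\mathbb R^{2d})}\int\frac{d\zeta^2}{d\zeta}\,d\zeta^1\ge e^{-2\delta}m^2e^{\mathrm{KL}(\zeta^1|\zeta)-\mathrm{KL}(\zeta^1|\zeta^2)}\ge\frac{m^\gamma}C,$$
where $\gamma=2+16/((1-b)(1-\eta))$. Finally, data processing and the first inequality in (9) give
$$\mathsf N(x\in\mathsf E,\,y\in\mathsf F)\le2\sigma(\mathsf E\times\mathsf F)+2\mathcal D(\sigma).\qquad∎$$

**Theorem 4.** *For every $\pi\in\Pi(\mu,\nu)$ with $\mathrm{KL}(\pi|\pi^\star)<\infty$, and $t$ as in (11),*
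$$\mathrm{KL}(\pi|\pi^\star)\le C\,I_{\mathbb S}(X_0;X_T|X_t).$$

The weight $w$ removes the non-convexity, but $w\pi$ and $Q$ need not have the same marginals. The proof corrects these marginals as far as a bounded product weight allows, and then bounds the remaining error.

*Proof.* Put
$$H=\mathrm{KL}(\pi|\pi^\star),\qquad r=\frac{d\pi}{d\pi^\star},\qquad\omega=w\pi=rQ,\qquad D=\mathcal D(\omega).$$
By (6) and (12),
$$\omega\otimes G=\frac{w_0(x)w_T(y)}{k_t(x,z)k_{T-t}(z,y)}\,\mathbb S_{0,t,T},$$
and this weight is at most $e^{2\delta}$. By (10), $D\le e^{2\delta}I_{\mathbb S}(X_0;X_T|X_t)$. It therefore suffices to prove $H\le CD$. We may assume $H>0$ and $D\le H$.

*Step 1: reduction to the Hellinger distance.* By (12), $e^{-\delta}H\le\mathrm{KL}(\omega|Q)\le e^\delta H$. Since $\pi$ and $\pi^\star$ have the same marginals, the densities $r_i=d\omega_i/dQ_i$ take values in $[e^{-2\delta},e^{2\delta}]$. On this interval $j(r_i)\le C(\sqrt{r_i}-1)^2$. Set
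$$\mathfrak h=\int(\sqrt r-1)^2d\pi^\star\le2.$$
Jensen's inequality gives $h(\omega)\le C\mathfrak h$. By Lemma 4(i),
$$H\le C(D+\mathfrak h).\tag{14}$$

*Step 2: a bounded correction of the marginals.* Let $\ell=4\delta+1$ and $K\ge\ell+1$. The constants $C$ in Steps 2–4 do not depend on $K$. Minimize
$$\int e^{u(x)-v(y)}d\omega-\int u\,dQ_0+\int v\,dQ_T$$
over $|u|,|v|\le K$. This is a continuous convex functional on a closed bounded convex subset of $L^2(Q_0)\times L^2(Q_T)$, so a minimizer exists. Put
$$\sigma=e^{u(x)-v(y)}\omega,\qquad s=\frac{d\sigma}{dQ},\qquad s_i=\frac{d\sigma_i}{dQ_i}.$$

The first-order conditions give $s_0=1$ on $\{|u|<K\}$ and $s_T=1$ on $\{|v|<K\}$. On the remaining sets they give the sign of $s_i-1$, while the sign of $u(x)-v(y)$ compares $s_i$ with $r_i$:
$$\begin{aligned}r_0\le s_0\le1&\ \text{ on }\{u=K\},&1\le s_0\le r_0&\ \text{ on }\{u=-K\},\\ 1\le s_T\le r_T&\ \text{ on }\{v=K\},&r_T\le s_T\le1&\ \text{ on }\{v=-K\}.\end{aligned}$$
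Thus $s_i$ lies between $1$ and $r_i$. In particular, $e^{-2\delta}\le s_i\le e^{2\delta}$ and $h(\sigma)\le h(\omega)\le CH$.

Set $m_\pm=Q_0(u=\pm K)+Q_T(v=\pm K)$ and $m=\min(m_+,m_-)$. The measures $\sigma_0$ and $\sigma_T$ have the same mass. With the signs above, this means that
$$\int_{\{u=\pm K\}}|s_0-1|\,dQ_0+\int_{\{v=\pm K\}}|s_T-1|\,dQ_T$$
has the same value for both signs. Hence $h(\sigma)\le Cm$. Lemma 4(i) and (10) now give
$$\mathrm{KL}(\sigma|Q)\le C\big(e^{2K}D+\min(m,H)\big).\tag{15}$$

*Step 3: returning from $\sigma$ to $\pi$.* Put $a(x,y)=u(x)-v(y)$, so that $s=re^a$. We claim that
$$(\sqrt r-1)^2\le4(\sqrt s-1)^2+\tfrac32|a(1-r)|.$$
This is clear if $|\sqrt s-1|\ge\frac12|\sqrt r-1|$. Otherwise $|\sqrt s-\sqrt r|\ge\frac12|\sqrt r-1|$ and $\max(\sqrt s,\sqrt r)\le\frac32(1+\sqrt r)$. Then
$$|a|=2\,|\log\sqrt s-\log\sqrt r|\ge\frac{2\,|\sqrt r-1|}{3(1+\sqrt r)},$$
which proves the claim.

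Because $\pi$ and $\pi^\star$ have the same marginals, $\int a(1-r)\,d\pi^\star=0$. So the integral of $|a(1-r)|$ is twice that of its negative part. Where $a(1-r)<0$, the number $r$ lies between $1$ and $s$, and
$$|a(1-r)|\le|s-1|\min(|\log s|,2K)\le CK(\sqrt s-1)^2.$$
For the last inequality, use the logarithm when $s\in[1/4,4]$, and use $|s-1|\le3(\sqrt s-1)^2$ otherwise.

By (9) and (12), $\mathfrak h\le CK\,\mathrm{KL}(\sigma|Q)$. Together with (14) and (15), this gives
$$H\le CK\big(e^{2K}D+m\big).\tag{16}$$

*Step 4: the saturated sets.* Let $\mathsf E_\pm=\{\pm u\ge K-\ell\}$ and $\mathsf F_\pm=\{\pm v\ge K-\ell\}$. On $\{u=K\}\times\mathsf F_+^c$ we have $\omega\le e^{-\ell}\sigma$. Therefore
$$\omega(\{u=K\}\times\mathsf F_+)\ge(e^{-2\delta}-e^{2\delta-\ell})\,Q_0(u=K)\ge\tfrac12e^{-2\delta}Q_0(u=K).$$
On $\mathsf E_+^c\times\{v=K\}$ we have $\sigma\le e^{-\ell}\omega$, which similarly gives
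$$\sigma(\mathsf E_+\times\{v=K\})\ge\tfrac12e^{-2\delta}Q_T(v=K).$$
At the level $-K$, the same bounds hold with $\omega$ and $\sigma$ exchanged. For both signs, then,
$$m\le C\,(\omega+\sigma)(\mathsf E_\pm\times\mathsf F_\pm).\tag{17}$$
The bounds on the marginal densities imply $\omega_0(\mathsf E_+)\ge m/C$ and $\omega_T(\mathsf F_-)\ge m/C$. On $\mathsf E_+\times\mathsf F_-$ we have $\omega\le e^{-2(K-\ell)}\sigma$. Lemma 4(iv), applied to $\omega$, yields
$$m\le C\big(e^{-2K/\gamma}+D^{1/\gamma}\big).\tag{18}$$

*Step 5: small entropy.* Suppose $H<1$ and take $K=\ell+1$. By (15) and $D\le H$, both $\mathrm{KL}(\omega|Q)$ and $\mathrm{KL}(\sigma|Q)$ are at most $CH$. Since $s=re^a$ and $|a|\le2K$,
$$a^2\le C\big((\sqrt r-1)^2+(\sqrt s-1)^2\big).$$
Indeed, this follows from the Lipschitz bound on the logarithm if $r,s\in[1/4,4]$, and from $|a|\le2K$ otherwise. Thus $\int a^2dQ\le CH$.

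Let $\bar u=\int u\,dQ_0$. Lemma 4(iii) and the triangle inequality give
$$\int(u-\bar u)^2dQ_0+\int(v-\bar u)^2dQ_T\le CH.$$
Choose the sign for which $\pm\bar u\le0$. As $K-\ell=1$, Chebyshev's inequality gives $Q_0(\mathsf E_\pm)+Q_T(\mathsf F_\pm)\le CH$. By Lemma 4(ii),
$$Q(\mathsf E_\pm\times\mathsf F_\pm)\le CH^{1+\varepsilon},\qquad\varepsilon=\frac{1-\eta}{1+\eta}>0.$$
Integrate the last inequality of (9) over this set, for both $r$ and $s$, with $\tau=\varepsilon\log(1/H)$. We obtain $\tau\,(\omega+\sigma)(\mathsf E_\pm\times\mathsf F_\pm)\le CH$. By (16) and (17),
$$H\le CD+\frac{CH}{\log(1/H)}.$$
Hence there is $H_0\in(0,1)$, depending only on $b$ and $\delta$, such that $H\le CD$ whenever $H\le H_0$.

*Step 6: the remaining case.* Suppose $H>H_0$. By (16) and (18), for every $K\ge\ell+1$,
$$H_0\le CK\big(e^{2K}D+D^{1/\gamma}+e^{-2K/\gamma}\big).$$
Choose $K=K(b,\delta)$ such that $CKe^{-2K/\gamma}\le H_0/2$. Then $D\ge D_0$ for some $D_0(b,\delta)>0$. Finally, (14) gives
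$$H\le C(D+2)\le C(1+2/D_0)D.\qquad∎$$

### B.3 Proof of the Main Theorems

**Proof of Theorem 2(i).** Lemma 1 and Theorem 4 give $\mathrm{KL}(\pi^{(n+1)}|\pi^\star)\le(1-1/C)\,\mathrm{KL}(\pi^{(n)}|\pi^\star)$. Iterate. ∎

For the explicit rates we change variables. Let $U(x)=\frac\lambda2|x|^2$. The bridge to $X_T$ has drift $-\lambda\coth(\lambda(T-t))X_t+2\beta_{T-t}X_T$. Set
$$X=\sqrt{\alpha_\mu}\,X_0,\qquad Y=\sqrt{\alpha_\nu}\,X_T,\qquad s=\frac2{\alpha_\nu}\int_{T-t}^T\beta_r^2\,dr,\qquad\theta_s=\frac{\beta_{T-t}X_t}{\sqrt{\alpha_\nu}}.$$
As $t$ runs over $[0,T)$, $s$ runs over $[0,\infty)$. By Itô's formula, under any stochastic interpolant,
$$\theta_s=bX+sY+B_s,\tag{19}$$
where $B$ is a Brownian motion independent of $(X,Y)$. On every continuous path, $\theta_s/s\to Y$ as $s\to\infty$. Under $\mathbb M$, the process $\theta$ has unit diffusion coefficient and drift $m_s(\theta)=\mathbb E_{\mathbb S}[Y|\theta_s=\theta]$.

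**Lemma 5.** *Assume H2 and $U(x)=\frac\lambda2|x|^2$. Let $\omega,u,z$ be positive continuous functions on $(0,\infty)$, with $z\in C^1$, such that*
$$\omega(s)^2\ge\frac{\Gamma_\nu}{1+s}\Big(1-(1+b^2/s)^{-\Gamma_\mu}\Big),\qquad z'=\frac{\Gamma_\nu z}{1+s}+\omega-u,\qquad\lim_{s\to\infty}\frac{z(s)}s=0.$$
*Then (3) holds with $\rho=\int_0^\infty u(s)^2ds$.*

*Proof.* Consider one step from $\pi$, with $H=\mathrm{KL}(\pi|\pi^\star)$. Here $k_T=1$, so $\varphi$ and $\psi$ may be taken convex. Under $\mathbb P^\star$, the law of $X$ given $Y$ belongs to $\mathcal C(1,\delta_\mu)$. The law of $Y$ given $\theta_{[0,s]}$ depends only on $\theta_s$ and belongs to $\mathcal C(1+s,\delta_\nu)$.

The mean $m_s^\star(\theta_s)$ of this last law is the drift of $\theta$ under $\mathbb P^\star$. The Jacobian of $m^\star_s$ is the conditional covariance, so $m_s^\star$ is $\Gamma_\nu/(1+s)$-Lipschitz.

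Put $v_s=m_s-m_s^\star$. Since $\mathbb M$ and $\mathbb S$ have the same one-time marginals, Lemma 3(i) and the chain rule give
$$\mathbb E_{\mathbb M}|v_s(\theta_s)|^2\le\frac{2\Gamma_\nu}{1+s}\,\mathrm{KL}\big(\mathrm{Law}_{\mathbb S}(\theta_s,Y)\,\big|\,\mathrm{Law}_{\mathbb P^\star}(\theta_s,Y)\big)\le2H\min\{\omega(s)^2,\Gamma_\nu\}.$$
The last step applies Lemma 3(ii) conditionally on $Y$, with $p=b^2/s$, and uses that the two laws of $Y$ agree.

Work under $\mathbb M$, with driving Brownian motion $B$, and fix $\varepsilon>0$. Let $\tilde\theta=\theta$ on $[0,\varepsilon]$. For $s\ge\varepsilon$, solve
$$d\tilde\theta_s=\Big(m_s^\star(\tilde\theta_s)+\frac{u(s)}{z(s)}(\theta_s-\tilde\theta_s)\Big)ds+dB_s.$$
Almost everywhere on $[\varepsilon,\infty)$,
$$\frac d{ds}|\theta_s-\tilde\theta_s|\le\Big(\frac{\Gamma_\nu}{1+s}-\frac uz\Big)|\theta_s-\tilde\theta_s|+|v_s(\theta_s)|.$$
The Gronwall and Minkowski inequalities give $\|\theta_s-\tilde\theta_s\|_{L^2}\le\sqrt{2H}\,z(s)$. Hence $(\tilde\theta_0/b,\tilde\theta_s/s)\to(X,Y)$ in probability.

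By (F1), on each compact interval, the divergence of the law of $\tilde\theta$ from the $\mathbb P^\star$-law of $\theta$ is at most $H(\Gamma_\nu\varepsilon+\int_0^\infty u^2ds)$. Data processing and lower semicontinuity give the same bound for $\mathrm{KL}(\mathbb M_{0,T}|\pi^\star)$. Let $\varepsilon\to0$ and iterate. ∎

**Proof of Theorem 1.** Here $\delta=0$, so $Q=\pi^\star$, $h(\pi)=0$ and $\mathcal D(\pi)=I_{\mathbb S}(X_0;X_T|X_t)$. Lemmas 1 and 4(i) give the rate $\eta$.

If $\mathbf A=\lambda\,\mathrm{Id}$, apply Lemma 5 with $\Gamma_\mu=\Gamma_\nu=1$ and
$$\omega(s)=\frac b{\sqrt{(1+s)(b^2+s)}},\qquad u(s)=\frac\eta{1+s},\qquad z(s)=(1+s)\int_0^s\frac{\omega(r)-u(r)}{1+r}\,dr.$$
We have
$$\int_0^\infty\frac{\omega(s)}{1+s}\,ds=\frac{2b}{1-b^2}\Bigg[\sqrt{\frac{b^2+s}{1+s}}\,\Bigg]_0^\infty=\eta=\int_0^\infty\frac{u(s)}{1+s}\,ds.$$
Thus $z(s)/s\to0$. Since $b<1$, the ratio $\omega/u$ is strictly decreasing, so $z>0$. Finally, $\int_0^\infty u^2ds=\eta^2$. ∎

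**Proof of Theorem 2(ii).** Put $a=b\sqrt{\Gamma_\mu\Gamma_\nu}$. Since $1-(1+p)^{-\Gamma}\le\Gamma p$, Lemma 5 applies with
$$\omega(s)=\frac a{\sqrt{s(1+s)}},\qquad z(s)=2a\operatorname{arsinh}\sqrt s,\qquad u(s)=\frac{\Gamma_\nu z(s)}{1+s}.$$
The substitution $s=\sinh^2x$ gives $\int_0^\infty u^2ds=8(\log2)\,a^2\Gamma_\nu^2\le6\,\Gamma_\mu\Gamma_\nu^3b^2$. ∎

**Proof of Corollary 1.** Apply Lemma 2 to each marginal $\zeta$ with $\varepsilon=(1-b)\alpha_\zeta/2$. Then H2 holds with $\delta_\zeta=4L_\zeta/((1-b)\alpha_\zeta)$, and $b$ is replaced by $2b/(1+b)<1$. Theorem 2(i) gives the first assertion.

For the second, take $\varepsilon=\alpha_\zeta/2$. Then $b$ doubles and $\Gamma_\zeta\le9(1+L_\zeta/\alpha_\zeta)$. Apply Theorem 2(ii). ∎

**Proof of Theorem 3.** The supremum is at most $1$ by Lemma 1. For the lower bound we use only two properties of the Markovian projection:
$$\mathbb M_t=\mathbb S_t\ \text{ for all }t,\qquad\mathrm{KL}(\mathbb M|\mathbb P^\star)\le\mathrm{KL}(\mathbb S|\mathbb P^\star).\tag{20}$$
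The change of variables leading to (19) preserves both properties and leaves $b$ as the only parameter. We may therefore assume $U\equiv0$, $\alpha_\mu=\alpha_\nu=1$ and $T=1/(2b)<1/2$.

*Step 1: the marginals.* For $\epsilon\in(0,1)$, take
$$\mu=\mathrm N(0,\mathrm{diag}(1,\epsilon^2)),\qquad\nu=\mathrm N(0,\mathrm{diag}(\epsilon^2,1)).$$
We describe the endpoints by the standard Gaussian vectors $x=\mathrm{diag}(1,\epsilon^{-1})X_0$ and $y=\mathrm{diag}(\epsilon^{-1},1)X_T$. Then $\beta_T\langle X_0,X_T\rangle=b\epsilon\langle x,y\rangle$.

Let $c\in(0,1)$ solve $c/(1-c^2)=b\epsilon$. The Gaussian coupling with $\mathrm{Cov}(x,y)=c\,\mathrm{Id}$ has the form (7), so it is $\pi^\star$. Its density with respect to $\mu\otimes\nu$ is proportional to $e^{\kappa}$, where
$$\kappa(x,y)=\frac{2c\langle x,y\rangle-c^2|x|^2-c^2|y|^2}{2(1-c^2)}.$$
Fix $\epsilon$ so small that $c<\min(1/4,1-2T)$. Define
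$$x_*=\frac{(1,\epsilon)}{\sqrt{1+\epsilon^2}},\qquad y_*=\frac{(\epsilon,1)}{\sqrt{1+\epsilon^2}},\qquad\zeta_t=\frac{X_t^1+X_t^2}{\sqrt{1+\epsilon^2}},$$
where superscripts denote coordinates. Then $\zeta_0=\langle x_*,x\rangle$ and $\zeta_T=\langle y_*,y\rangle$.

Under any interpolant, $\zeta_t$ is $(1-t/T)\zeta_0+(t/T)\zeta_T$ plus an independent centered Gaussian of variance at most $4t(T-t)/T$. Under $\mathbb P^\star$, it follows that $\zeta$ is a continuous centered Gaussian process with
$$\mathrm{Var}\,\zeta_t\le1-\frac{2t(T-t)}{T^2}(1-c-2T)<1,\qquad0<t<T.\tag{21}$$
Put $\kappa_*=\kappa(x_*,y_*)$ and $J=\frac12-\kappa_*$. Since $|\kappa_*|\le c/(1-c)\le1/3$, we have $J>0$.

*Step 2: streams.* All asymptotics below are for $R\to\infty$. The unit balls $\mathsf E$ and $\mathsf F$ centered at $Rx_*$ and $Ry_*$ have the same standard Gaussian measure. Call it $2m$, so that $\log m=-R^2/2+O(R)$. For $\tau>0$, let
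$$\mathsf B_\tau=\{|x-Rx_*|\le\tau R,\ |y-Ry_*|\le\tau R\}.$$
Call a family $(\pi^R)$ in $\Pi(\mu,\nu)$ a *stream* if
$$\mathrm{KL}(\pi^R|\pi^\star)\le(J+o(1))mR^2\quad\text{and}\quad\pi^R(\mathsf B_\tau)\ge(1-o(1))m\ \text{ for every }\tau>0.\tag{22}$$

For $k>0$, call an $R$-dependent event *$k$-rare* if its $\mathbb P^\star$-probability is at most $me^{-kR^2}$ for all large $R$. For finitely many disjoint $k_i$-rare events $\mathsf G_i$, (9) gives, uniformly over path laws $\mathbb P$,
$$\sum_ik_i\,\mathbb P(\mathsf G_i)\le R^{-2}\mathrm{KL}(\mathbb P|\mathbb P^\star)+o(m).\tag{23}$$
The log-density of $\pi^\star$ at $(Rx_*,Ry_*)$ is $-(1-\kappa_*)R^2+O(1)$. Hence, for small $\tau$, the event $\mathsf B_\tau$ is $J_\tau$-rare with $0<J_\tau\le J$ and $J_\tau\to J$ as $\tau\to0$. By (23), every stream satisfies
$$\mathrm{KL}(\pi^R|\pi^\star)=(J+o(1))mR^2.\tag{24}$$
It remains to show that a stream exists and that one IMF step maps streams to streams.

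*Step 3: existence.* Let $\pi_{\mathsf E}=\pi^\star(\cdot|x\in\mathsf E)$ have marginals $(\mu_1,\nu_2)$, and let $\pi_{\mathsf F}=\pi^\star(\cdot|y\in\mathsf F)$ have marginals $(\mu_2,\nu_1)$. Both $m\pi_{\mathsf E}$ and $m\pi_{\mathsf F}$ are at most $\pi^\star/2$. So
$$\pi^R=\pi^\star-m\pi_{\mathsf E}-m\pi_{\mathsf F}+m\,\mu_1\otimes\nu_1+m\,\mu_2\otimes\nu_2$$
is a coupling of $\mu$ and $\nu$. It gives mass at least $m$ to $\mathsf E\times\mathsf F$, which proves the second condition in (22).

Let $r_i=m\,d(\mu_i\otimes\nu_i)/d\pi^\star$. Then $d\pi^R/d\pi^\star\le1+r_1+r_2$, and
$$(1+r_1+r_2)\log(1+r_1+r_2)\le\sum_{i=1}^2\big(2r_i+r_i\log(1+r_i)\big).$$
Therefore
$$\mathrm{KL}(\pi^R|\pi^\star)\le4m+m\sum_{i=1}^2\int\log(1+r_i)\,d(\mu_i\otimes\nu_i).$$
On $\mathsf E\times\mathsf F$ we have $\log r_1=JR^2+O(R)$.

Under $\mu_2\otimes\nu_2$, the vector $(x,y)-cR(y_*,x_*)$ is bounded in $L^2$. Moreover, $d\mu_2/d\mu$ is a fixed multiple of $\int e^{\kappa(\cdot,y')}\nu_1(dy')$, and similarly for $\nu_2$. Since $\kappa(cy_*,y_*)=\kappa(x_*,cx_*)=c^2/2$ and $\kappa(cy_*,cx_*)=c^2\kappa_*$,
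$$\log r_2=\big(-\tfrac12+c^2-c^2\kappa_*\big)R^2+O(R)\quad\text{in }L^1(\mu_2\otimes\nu_2).$$
The coefficient of $R^2$ is negative, so the integral for $i=2$ is $O(R)$. This proves the first condition in (22).

*Step 4: a stream is separated from the bulk.* Let $(\pi^R)$ be any stream, with interpolants $\mathbb S$ and projections $\mathbb M$. Fix $t\in(0,T)$ and numbers $a<a'<1$ with $a>(\mathrm{Var}_{\mathbb P^\star}\zeta_t)^{1/2}$. The event $\mathsf G_t=\{aR\le\zeta_t\le a'R\}$ is $k$-rare for some $k>0$. For small $\tau<1-a'$, (22) and (23) give
$$k\,\mathbb S(\mathsf G_t\setminus\mathsf B_\tau)\le(J-J_\tau+o(1))m,\qquad\mathbb S(\mathsf B_\tau)=O(m).$$
On $\mathsf B_\tau$, both $\zeta_0$ and $\zeta_T$ are at least $(1-\tau)R$. Hence $\mathbb S(\zeta_t\le a'R\,|\,\mathsf B_\tau)\to0$. Let $R\to\infty$, then $\tau\to0$, and use $\mathbb M_t=\mathbb S_t$. We obtain
$$\mathbb M(\mathsf G_t)=o(m),\qquad\mathbb M(\zeta_t>a'R)\ge(1-o(1))m.\tag{25}$$

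*Step 5: the projection preserves the stream.* Fix $\tau\in(0,1/2)$ and $N>0$. Under $\mathbb P^\star$, the increments of $\zeta$ over short intervals are centered Gaussians with uniformly small variance. We can therefore make three choices, in the following order and independently of $R$.

1. Choose $t_0\in(0,T/2)$ so that $\mathsf G=\{\max(|\zeta_{t_0}-\zeta_0|,|\zeta_T-\zeta_{T-t_0}|)>\tau R\}$ is $N$-rare.
2. Using (21), choose $1-\tau<a<a'<1$ with $a^2>\mathrm{Var}_{\mathbb P^\star}\zeta_t$ for all $t\in[t_0,T-t_0]$.
3. Choose a grid $t_0<\dots<t_l=T-t_0$ so that $\mathsf G'=\{\max_i|\zeta_{t_{i+1}}-\zeta_{t_i}|>(a'-a)R\}$ is $N$-rare.

Consider a path with $\zeta_{t_0}>a'R$ that lies outside $\mathsf G\cup\mathsf G'\cup\bigcup_i\mathsf G_{t_i}$. By induction, $\zeta_{t_i}>a'R$ for all $i$, and so $\min(\zeta_0,\zeta_T)\ge(1-2\tau)R$.

By (20) and (23), $\mathbb M(\mathsf G\cup\mathsf G')\le(2J/N+o(1))m$. Since $N$ is arbitrary, (25) gives
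$$\mathbb M\big(\min(\zeta_0,\zeta_T)\ge(1-2\tau)R\big)\ge(1-o(1))m.$$
If $\zeta_0\ge(1-2\tau)R$ and $|x-Rx_*|>3\sqrt\tau R$, then
$$|x|^2=|x-Rx_*|^2+2R\zeta_0-R^2\ge(1+5\tau)R^2.$$
This event has $\mathbb M$-probability $o(m)$, because $x$ is standard Gaussian under $\mathbb M$. The same argument applies to $y$. Hence $\mathbb M_{0,T}(\mathsf B_{3\sqrt\tau})\ge(1-o(1))m$.

Since $\tau$ is arbitrary, $\mathbb M_{0,T}$ satisfies the second condition in (22). The first follows from (20) and data processing. Thus one IMF step maps streams to streams.

By induction, for each fixed $n$, the $n$-th iterates of the family in Step 3 form a stream. Applying (24) to the initial couplings and to these iterates shows that $\mathrm{KL}(\pi^{(n)}|\pi^\star)/\mathrm{KL}(\pi^{(0)}|\pi^\star)\to1$ as $R\to\infty$. ∎
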